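# The Tradeoff Between Samples and Communication in Distributed Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation when each server holds $s$ samples from an unknown member of a family $\mathcal P$ of distributions on $[n]$. Diakonikolas et al. (2017) asked how sample size trades off against communication in this model, and which structured families admit communication-efficient learning. Our results are the following:

1. For *every* family, we give upper and lower bounds on the whole tradeoff in terms of one spectral quantity. Informally, the samples of a server define an $s\times s$ Gram matrix, and $\ell$ words from that server are worth the $\ell$ largest eigenvalues of this matrix. Up to logarithmic slack in the parameters and the cost of a pilot sample, the bounds match for all families of polylogarithmic metric entropy, and for all families at high confidence.

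2. We determine, up to logarithmic factors, the communication needed to learn $D$-dimensional histograms with $k$ oblique steps. No protocol substantially beats sending the data until $s\approx k^D$, unless one server can almost learn the distribution alone. The savings then grow as $s^{1/D}$, whereas for unstructured distributions they grow linearly in $s$.

## 1 Introduction

### 1.1 Background and Motivation

**Density Estimation.** Centralized density estimation has a general theory, due to Le Cam and Birgé [7]. Suppose that the closest distributions that must be told apart are at squared Hellinger distance $\rho$. The sample complexity at confidence $1-\delta$ then lies between $\ln(1/\delta)/\rho$ and $(H+\ln(1/\delta))/\rho$, up to constants, where $H$ is the metric entropy of the family.

**Distributed Computation.** Diakonikolas, Grigorescu, Li, Natarajan, Onak and Schmidt [14] introduced the distributed problem. They proved that unstructured distributions admit no non-trivial protocol when $s=1$, and they gave protocols for univariate histograms and monotone distributions. Their first open problem asks which other families allow savings, and singles out multivariate ones.

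**This Work: Arbitrary Families.** We identify the quantity that replaces Hellinger distance when both samples and bits have a price. We then resolve a natural multivariate case.

**Communication Model.** We use the blackboard model of [14], with public randomness. A protocol with $m$ servers that always writes at most $b$ bits has *cost* $b+\ell m$, where the integer $\ell\in[1,s]$ is the price of a server. Let $\mathcal C_{s,\ell,\delta}(\mathcal P,\varepsilon)$ be the least cost of learning every $P\in\mathcal P$ to error $\varepsilon$ with probability $1-\delta$. The loss is $\ell_1$, although Theorem 1 holds for any norm bounded by $\ell_1$.

For $\ell=1$ this is the communication complexity, up to a factor of 2. For $\ell=s$ it is the sample complexity, rounded up to a multiple of $s$, up to a factor $O(\log n)$. The values in between trace the tradeoff.

### 1.2 Our Contributions

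Throughout, $n\ge2$ and $\Lambda=6\log_2(2ns)$. We write $\|f\|_Q^2=\sum_xQ(x)f(x)^2$, and $\mathcal P_\eta$ for the set of distributions within $\ell_1$-distance $\eta$ of a member of $\mathcal P$.

**Definition 1.** An *ensemble* consists of a distribution $Q$ and a random distribution $P=(1+u)Q$, taking finitely many values, such that always
$$\|u\|_\infty\le 1/\Lambda,\qquad \|u\|_Q^2\le 1/(s\Lambda^2).$$
It is *$\varepsilon$-spread* if no ball of radius $\varepsilon$ contains $P$ with probability above $3/4$. Its *kernel* is $K(x,y)=\mathbb E[u(x)u(y)]$. For independent $X_1,\dots,X_s\sim Q$, put
$$\rho_{s,\ell}(u)=\mathbb E\Big[\text{average of the $\ell$ largest eigenvalues of }\big(K(X_t,X_{t'})\big)_{t,t'\le s}\Big].$$
Let $\Gamma_{s,\ell}(\mathcal P,\varepsilon)$ be the supremum of $1/\rho_{s,\ell}(u)$ over $\varepsilon$-spread ensembles with $P\in\mathcal P$, or $0$ if there is none. The center $Q$ need not lie in $\mathcal P$.

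**Arbitrary Families.** For $\ell=s$, the quantity $\rho_{s,\ell}$ is the mean $\chi^2$-distance from $P$ to $Q$. Our main theorem says that a price on communication replaces the trace of the Gram matrix by its top eigenvalues.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal P$ be any family, $\delta\le1/10$, $0<\eta\le1/(s\Lambda)$ and $\eta_0=c\eta/\Lambda$. Let $e^H$ be the size of an $\eta_0$-net of $\mathcal P$ in $\ell_1$. Put $T=H+\ln(1/\delta)$ and $\Gamma=\Gamma_{s,\ell}(\mathcal P_\eta,\varepsilon)$. Then:*

1. $\mathcal C_{s,\ell,\delta}(\mathcal P_{\eta_0},\,2\varepsilon+3\eta)\le C\Lambda^2\,T\,(\Gamma+1/\eta)$.
2. *If one of the servers holds $C\Lambda T/\eta$ samples, the term $1/\eta$ in part 1 can be replaced by $\ell$.*
3. $\mathcal C_{s,\ell,\delta}(\mathcal P_{\eta},\varepsilon)\ge c\,\Gamma\ln(1/\delta)/\Lambda$.

Take $\eta=\min\{\varepsilon,1/(s\Lambda)\}$. The bounds then match in the following two situations, up to logarithmic factors in the cost and in the tolerated misspecification, and a constant factor in the error.

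- *Families of polylogarithmic entropy.* If $s\ge1/\varepsilon$, part 2 applies at constant confidence after a polylogarithmic increase in $s$. If $s<1/\varepsilon$, part 1 has an additive term $\tilde O(1/\varepsilon)$. That term is absorbed whenever some spread ensemble has mean $\chi^2$-distance $O(\varepsilon^2)$.
- *All families at confidence $1-e^{-H}$ or higher*, provided $\Gamma\ge s+1/\varepsilon$. The centralized upper bound attains this confidence at no extra cost.

For a general family at constant confidence a factor $H$ remains, as it does in the centralized bounds above.

In our protocol, after the pilot step, each server either forwards $\ell$ of its samples from a requested set or reports $\ell$ empirical averages. So in the two situations above, no other use of local data helps by more than the stated slack.

As an example, take all distributions on $[n]$. Gram matrices have rank at most $\min\{n,s\}$, so $\Gamma_{s,1}\le4\min\{1,n/s\}/\varepsilon^2$. Multiplying by $H=\tilde O(n)$ gives the rate found in [1].

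The tradeoff in Theorem 1 can be polynomial.

**Corollary 1.** *For every $s$ and all small enough $\varepsilon$, there is a family that can be learned from $\tilde O(1/(\sqrt s\,\varepsilon^2))$ samples, and can be learned with $\tilde O(1/(s\varepsilon^2))$ bits, but for which every protocol exceeds one of these two amounts by a factor $\tilde\Omega(\sqrt s)$.*

**Multivariate Histograms.** Fix $D\ge1$ and identify $[n]$ with the grid $\{1/q,\dots,1\}^D$. Let $\mathcal H^D_k$ consist of the distributions whose mass function is $c_0+\sum_{j\le k}c_j\mathbf 1_{A_j}$, with real $c_j$ and halfspaces $A_j$. For $D=1$ these are the $(k+1)$-histograms. The sample complexity is $\tilde\Theta(k/\varepsilon^2)$ in every fixed dimension.

**Theorem 2.** *Let $k\ge C$, $\varepsilon\le c$ and $q\ge k/\varepsilon$, where constants may depend on $D$. Put*
$$B=k+\min\Big\{\frac{k}{\varepsilon^2},\ \frac{k^2}{\varepsilon^2s^{1/D}},\ \Big(\frac{k^2}{s\varepsilon^2}\Big)^{D}\Big\}.$$

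1. *For every $s$, there is a protocol with $\tilde O(B)$ bits that, for every distribution $P$, has $\ell_1$-error at most $3\,\mathrm{dist}_1(P,\mathcal H_k^D)+\varepsilon$ with probability $9/10$. If $s\ge C\Lambda k/\varepsilon^2$, then $\tilde O(k)$ bits suffice.*
2. *Every protocol that learns all members of $\mathcal H_k^D$ to error $\varepsilon$ with probability $9/10$ uses $\Omega(k)$ bits in expectation. If $s\le ck/(\Lambda^4\varepsilon^2)$, it uses $\tilde\Omega(B)$ bits in expectation.*

Table 1: Communication for $\mathcal H_k^D$ when $k^{D-1}\le\varepsilon^{-2}$, up to logarithmic factors

| Regime | Bits |
|:---:|:---:|
| $s\le k^D$ | $k/\varepsilon^2$ |
| $k^D\le s\le(k/\varepsilon)^{2D/(D+1)}$ | $k^2/(\varepsilon^2s^{1/D})$ |
| $(k/\varepsilon)^{2D/(D+1)}\le s\ll k/\varepsilon^2$ | $(k^2/(s\varepsilon^2))^D$ |
| $s\gg k/\varepsilon^2$ | $k$ |

For $D=1$, Theorem 2 closes the gaps that [14] left for histograms in $\ell_1$, up to logarithmic factors and for every $s$.

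When $k^{D-1}\ge\varepsilon^{-2}$, essentially all the data must be sent even if each server holds a $1/\mathrm{polylog}$ fraction of it. Unstructured distributions on $k$ points have the same sample complexity, yet need only $\tilde O(k)$ bits in that regime. Thus structure that reduces the sample size need not allow any compression of the sample.

### 1.3 Comparison to Related Work

Tight or nearly tight rates are known for unstructured distributions with one or many samples per server [1, 4, 5, 24], and for smoothness classes [2, 25, 26].

The general lower bounds of [3, 4, 5] use hypercube or smooth priors. Bounds for a hidden sparse signal are known for product distributions [8, 21] and for certain correlation problems [12]. Lemma 3 below allows an arbitrary prior, many samples per server and full interaction. Its last step, which bounds the conditional mean of a sub-Gaussian vector, follows [5]. Spectral bounds on the contraction of $\chi^2$-distance appear in [4].

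For one sample per server, general characterizations with polynomial slack follow from statistical query theory [15, 22]. The outline of Theorem 1, a one-step information rate with an entropy gap, is familiar from sequential design [11] and from the decision-estimation coefficient [10, 16]. Our contribution is to evaluate that rate over all messages computed from $s$ samples.

Huang and Yi [19] use discrepancy to summarize adversarially partitioned point sets. Our histogram protocol exploits independence instead. It combines simplicial partitions [20], multiplicative weights [18] and multilevel Monte Carlo [17]. The hard instances are step-function versions of ridgelets [9].

## 2 Preliminaries

**Notation.** We write $Pf=\sum_xP(x)f(x)$ and $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Recall that $h^2$ is jointly convex and at most $\|P-P'\|_1$. Unnumbered constants $c,C$ may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(ns/\varepsilon)$.

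**Protocols.** We number the servers in the order in which they first speak, so we may assume $m\le b$. Once all randomness of the protocol is fixed, the inputs that produce a given transcript form a product set $A_1\times\dots\times A_m$.

**Selection and Concentration.** We use the following published results.

**Fact 1.** *Let $P_1,\dots,P_M$ be given and let $P$ be arbitrary.*

*(a) [7] From $N$ samples of $P$ one can select $j$ such that, with probability $1-\delta$,*
$$h^2(P,P_j)\le C\big(\min_ih^2(P,P_i)+\ln(2M/\delta)/N\big).$$

*(b) [13] From estimates of all the numbers $P(\{x:P_i(x)>P_{i'}(x)\})$ with error $\xi$, one can select $j$ with $\|P-P_j\|_1\le3\min_i\|P-P_i\|_1+4\xi$.*

**Fact 2** (matrix Freedman inequality [23]). *Let $V_t\in\mathbb R^d$ be an adapted sequence with $|V_t|^2\le a$ and $\sum_t\mathbb E_{t-1}V_tV_t^\top\preceq aI$. For $y\ge0$, we have $\|\sum_tV_tV_t^\top\|\le Ca(\ln(2d)+y)$ with probability at least $1-e^{-y}$.*

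**Claim 1.** *If a statistic has variances $V,V'$ under laws $\mu,\mu'$, and its two means differ by $\Delta$, then $h^2(\mu,\mu')\ge\frac14\min\{1,\Delta^2/(V+V')\}$.*

*Proof.* Center the statistic at its mean under $\mu$, and factor $\mu-\mu'=(\sqrt\mu-\sqrt{\mu'})(\sqrt\mu+\sqrt{\mu'})$. Cauchy–Schwarz gives $\Delta^2\le2h^2(\mu,\mu')(V+V'+\Delta^2)$. ∎

**The Spectral Quantity.** The definition of $\rho=\rho_{s,\ell}$ makes sense for any random function $u$ with finitely many values. Let $G_u=\mathbb E[u\otimes u]$, an operator on $L_2(Q)$ with trace $\mathbb E\|u\|_Q^2$.

**Claim 2.**

*(a) $\sqrt{\rho(u+v)}\le\sqrt{\rho(u)}+\sqrt{\rho(v)}$ for jointly distributed $u,v$.*

*(b) $\operatorname{tr}G_u\le\rho(u)\le(s/\ell)\operatorname{tr}G_u$.*

*(c) The $\ell$ largest eigenvalues of $G_u$ sum to at most $\ell\rho(u)/s$.*

*(d) If $\mathbb Eu(x)^2\le a$ for all $x$ and $\|G_u\|\le a/s$, then $\rho(u)\le C\Lambda a$.*

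*Proof.* Regard the random variable $u(x)$ as a vector with the mean-square norm. The matrix in Definition 1 is the Gram matrix of $u(X_1),\dots,u(X_s)$. Its nonzero eigenvalues are those of $\sum_tu(X_t)u(X_t)^\top$, whose expectation has the nonzero eigenvalues of $sG_u$.

Part (a) holds because the Euclidean length of the $\ell$ largest singular values is a matrix norm. Part (b) compares the top eigenvalues with the trace. Part (c) is Jensen's inequality. Part (d) is Fact 2, applied in the span of the $n$ vectors $u(x)$. ∎

## 3 Our Techniques

### 3.1 Algorithms

**Learning an Arbitrary Family.** We prove parts 1 and 2 of Theorem 1. The constant in $\eta_0=c\eta/\Lambda$ is taken small, and none of the constants below depends on it. Note that $\eta_0\le c/(s\Lambda^2)$.

Let $P_1,\dots,P_M\in\mathcal P$ be the net, and let $\mathcal B_i$ be the convex set of distributions within $\ell_1$-distance $2\eta_0$ of $P_i$. The unknown $P$ lies in some $\mathcal B_{i^*}$.

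The protocol begins with a pilot step, which applies Fact 1(a) to $CT/\eta_0$ samples. Publishing these samples costs $O(\Lambda^2T/\eta)$. If one server holds them, it publishes only the selected index $j$, at cost $O(H+\ell)$.

Let $I=\{i:h^2(P_i,P_j)\le C\eta_0\}$. With probability $1-\delta/2$ we have $i^*\in I$. Moreover,
$$h^2(P',P'')\le C\eta_0\quad\text{for all }P',P''\in\operatorname{conv}\textstyle\bigcup_{i\in I}\mathcal B_i.\tag{1}$$

From now on, each server sends one message of $O(\ell\Lambda)$ bits, of one of two types.

- **Type A.** For a set $S$, it sends the number $N$ of its samples in $S$, and the first $\min\{N,\ell\}$ of them.
- **Type B.** For at most $\ell$ functions bounded by $C\sqrt s$, it sends their empirical means, rounded independently and without bias to multiples of $1/s$.

The key lemma says that if neither type is informative, then the family contains a hard ensemble. Put $\rho_0=1/(C_0\Lambda\Gamma+\ell)$ for a large constant $C_0$.

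**Lemma 1.** *Let $\nu$ be a distribution on $I$ such that no ball of radius $\varepsilon+\eta$ contains $P_i$ with $\nu$-probability above $3/4$. For each $i$, fix a finitely supported law of $P$ on $\mathcal B_i$. Then there is a message of type A or B whose resulting laws $\mu_i$ satisfy $\mathbb E_{i,j\sim\nu}h^2(\mu_i,\mu_j)\ge\ell\rho_0$.*

*Proof.* Suppose not. Let $\bar P_i=\mathbb E[P\mid i]$ and $Q=\mathbb E_i\bar P_i$. On the support of $Q$, define
$$u_i=\bar P_i/Q-1,\qquad d_i=(\sqrt{1+u_i}-1)^2,\qquad\hat u_i=u_i\mathbf 1\{|u_i|\le1/(2\Lambda)\}.$$
From $d_i\ge u_i^2/(4+2u_i)$ and (1) we get
$$\hat u_i^2\le Cd_i,\qquad|u_i-\hat u_i|\le C\Lambda d_i,\qquad Qd_i\le C\eta_0.\tag{2}$$
For any $f$, Cauchy–Schwarz gives $(Pf-\bar P_if)^2\le4\eta_0(P+\bar P_i)f^2$. Hence
$$\operatorname{Var}(Pf\mid i)\le\bar P_if^2/s.\tag{3}$$

*Step 1: type A controls the diagonal of the kernel.* Fix $S$ and put $\sigma=\max\{Q(S),\ell/s\}$. By (1), every possible $P$ has $P(S)\le2Q(S)+C\eta_0\le C\sigma$.

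For $f$ supported on $S$, let $Y$ be $N/s$ times the average of $f$ over the forwarded samples. Given the multiset of samples, the forwarded ones are a uniform subset of those in $S$. So $Y$ has conditional mean $\frac1s\sum_tf(X_t)$ and conditional variance at most $\frac{N}{\ell s^2}\sum_tf(X_t)^2$. It follows that
$$\mathbb E_PY=Pf,\qquad\operatorname{Var}_PY\le\big(2/s+P(S)/\ell\big)Pf^2.$$
By (3), $Y$ has mean $\bar P_if$ and variance at most $C(\sigma/\ell)\bar P_if^2$ under $\mu_i$.

Take $f=\mathbf 1_S(\bar P_i-\bar P_j)/(\bar P_i+\bar P_j)$. Both $(\bar P_i-\bar P_j)f$ and $(\bar P_i+\bar P_j)f^2$ equal
$$\Delta_{ij}=\sum_{x\in S}\frac{(\bar P_i(x)-\bar P_j(x))^2}{\bar P_i(x)+\bar P_j(x)}\le C\eta_0\le\frac\sigma\ell.$$
Claim 1 gives $\Delta_{ij}\le C(\sigma/\ell)h^2(\mu_i,\mu_j)$. By convexity, $Q(d_i\mathbf 1_S)\le\mathbb E_j\Delta_{ij}$. Therefore, for every $S$,
$$\mathbb E_iQ(d_i\mathbf 1_S)\le C_1\rho_0\max\{Q(S),\ell/s\}.$$
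Apply this to $S_0=\{x:\mathbb E_id_i(x)\ge2C_1\rho_0\}$. It forces $Q(S_0)\le\ell/s$, and so $\mathbb E_i\|\hat u_i\mathbf 1_{S_0}\|_Q^2\le C\ell\rho_0/s$. By Claim 2(b),
$$\rho(\hat u\mathbf 1_{S_0})\le C\rho_0.\tag{4}$$

*Step 2: type B controls the spectrum.* Put $v_i=\hat u_i\mathbf 1_{S_0^c}$ and $z_i=(u_i-\hat u_i)\mathbf 1_{S_0^c}$. At every point, $\mathbb E_iv_i^2\le C\rho_0$ and $\mathbb E_i|z_i|\le C\Lambda\rho_0$.

Among the top $\ell$ orthonormal eigenfunctions of $G_v$, keep those $\phi_r$ whose eigenvalue is at least $\rho_0/s$. They vanish on $S_0$. Let $J$ be the projection onto their span, and let $\lambda=\sum_r\phi_r^2$. Then $Q\lambda\le\ell$ and $\lambda\le(s/\rho_0)\mathbb E_iv_i^2\le Cs$, so these functions define a type B message.

Let $\kappa_i=Q(|z_i|\lambda)$, so that $\mathbb E_i\kappa_i\le C\Lambda\ell\rho_0$. A unit vector $f$ in the span has $f^2\le\lambda$. Consequently,
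$$\bar P_if^2\le2+\kappa_i,\qquad\|Jz_i\|_Q^2\le\kappa_i\,Q|z_i|\le C\Lambda\eta_0\kappa_i.$$

Suppose that $\kappa_i,\kappa_j\le1$. By (3), the message yields an estimate with means $\bar P_if$ and $\bar P_jf$ under $\mu_i$ and $\mu_j$, and with variance $O(1/s)$ under both. Choose $f$ parallel to $J(u_i-u_j)$, whose squared norm is at most $C\Lambda\eta_0\le1/s$. Claim 1 gives
$$s\|J(u_i-u_j)\|_Q^2\le Ch^2(\mu_i,\mu_j).$$
The remaining pairs have probability at most $2\mathbb E_i\kappa_i$, and every $i$ has $\|v_i\|_Q^2\le C\eta_0$. Since $Ju_i=Jv_i+Jz_i$, we obtain
$$\mathbb E_{i,j}\|J(v_i-v_j)\|_Q^2\le C\ell\rho_0/s+C\Lambda\eta_0\,\mathbb E_i\kappa_i\le C\ell\rho_0/s.$$
Also $\mathbb E_iv_i=-\mathbb E_iz_i$, so $\|J\,\mathbb E_iv_i\|_Q^2$ obeys the same bound. Hence $\operatorname{tr}G_{Jv}\le C\ell\rho_0/s$, and $\rho(Jv)\le C\rho_0$.

It also follows that every eigenvalue of $G_v$ that was not kept is at most $C\rho_0/s$. Removing eigenfunctions only lowers the diagonal of the kernel. So Claim 2(d) gives $\rho(v-Jv)\le C\Lambda\rho_0$. Together with (4) and Claim 2(a), this shows that $\rho(\hat u)\le C\Lambda\rho_0$.

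*Step 3: the ensemble.* Let $\tilde u_i=\hat u_i-Q\hat u_i$. By Claim 2(b) and (c), the random constant $Q\hat u_i$ satisfies
$$\rho(Q\hat u)\le(s/\ell)\|G_{\hat u}\|\le\rho(\hat u).$$
Thus $\rho(\tilde u)\le C_2\Lambda\rho_0$, with $C_2$ independent of $C_0$. By (2),
$$\|\tilde u_i\|_\infty\le\frac1\Lambda,\qquad\|\tilde u_i\|_Q^2\le C\eta_0\le\frac1{s\Lambda^2},\qquad\|(1+\tilde u_i)Q-P_i\|_1\le C\Lambda\eta_0\le\eta.$$
So $(Q,\tilde u)$ is an $\varepsilon$-spread ensemble in $\mathcal P_\eta$. For $C_0>C_2$ it has $1/\rho(\tilde u)>\Gamma$, a contradiction. ∎

**Lemma 2.** *If $i^*\in I$, then $O(T/(\ell\rho_0))$ further messages suffice to learn $P$ to error $2\varepsilon+3\eta$ with probability $1-\delta/2$.*

*Proof.* There are finitely many deterministic protocols of a given length with outputs in the net. By the minimax theorem, it suffices to succeed for each finitely supported prior on the pair $(i^*,P)$.

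Let $p_i$ be the current posterior probability that $i^*=i$. Keep counters $N_i$, initially zero, and put
$$\gamma=\ell\rho_0/4\le1/4,\qquad\Phi=\Big(\sum_i\sqrt{p_i}\,e^{\gamma N_i}\Big)^2,\qquad\nu_i\propto\sqrt{p_i}\,e^{\gamma N_i}.$$
Initially $\Phi\le e^H$. We run $R$ rounds, each of one of two kinds.

- *Some ball of radius $\varepsilon+\eta$ has $\nu$-mass above $3/4$.* Increment $N_i$ for every $P_i$ outside that ball, and send nothing. This multiplies $\Phi$ by at most $(1+(e^\gamma-1)/4)^2\le e^{0.6\gamma}$.
- *There is no such ball.* Increment every counter. Ask a fresh server for the message that Lemma 1 provides for $\nu$ and the posterior laws of $P$ given $i^*=i$. Bayes' rule multiplies $\sqrt{p_ip_j}$ by $1-h^2(\mu_i,\mu_j)/2$ in expectation. So in expectation $\Phi$ is multiplied by at most $e^{2\gamma}(1-\ell\rho_0/2)\le1$.

Since $\Phi\ge\sum_ip_ie^{2\gamma N_i}$, at the end we have $\mathbb Ee^{2\gamma N_{i^*}}\le e^{H+0.6\gamma R}$. Hence
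$$\Pr[N_{i^*}\ge R/2]\le e^{H-0.4\gamma R}\le\delta/2$$
for some $R=O(T/\gamma)$.

Output any $P_j$ with $N_j<R/2$. If also $N_{i^*}<R/2$, then $P_j$ and $P_{i^*}$ were in the same ball in some round. The error is therefore at most $2(\varepsilon+\eta)+2\eta_0$. ∎

These rounds cost $O(R\ell\Lambda)=O(\Lambda^2T(\Gamma+\ell))$. Adding the cost of the pilot, and using $\ell\le1/\eta$, proves parts 1 and 2 of Theorem 1.

**Robustly Learning Multivariate Histograms.** We prove part 1 of Theorem 2.

Halfspaces cut out $n^{O(1)}$ subsets of the grid, and any $k$ of them span, together with the constants, a space of dimension at most $k+1$. So $\mathcal H_k^D$ has an $(\varepsilon/6)$-net of size $e^{O(k\Lambda)}$. Here we may assume $s\geq1$ arbitrary, since $\log(1/\varepsilon)\le\log n$.

By Fact 1(b), it suffices that one server, the *leader*, learn $P(Y)$ to within $\varepsilon/8$ for $e^{O(k\Lambda)}$ known sets $Y$. Each $Y$ is a Boolean combination of $2k$ halfspaces. The leader then announces its selection with $O(k\Lambda)$ bits.

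Empirical frequencies on $C\Lambda k/\varepsilon^2$ samples are accurate enough. This gives $\tilde O(k/\varepsilon^2)$ bits in general, and $\tilde O(k)$ bits if the leader holds that many samples. Writing $\beta=k^2/(s\varepsilon^2)$, it remains to give the leader its estimates with $\tilde O(1+\min\{\beta s^{1-1/D},\beta^D\})$ bits.

*Step 1: a partition adapted to $P$.* Fix $L\le s$. We maintain a public distribution $M$, initially uniform. Make $\lceil nLM(x)\rceil$ copies of each grid point $x$.

Matoušek's theorem [20] states that $N$ points in $\mathbb R^D$ can be divided into classes of size between $t$ and $2t$, so that every hyperplane splits $O((N/t)^{1-1/D})$ classes. (For $D=1$, use consecutive points.) Apply it with $t=n$, after perturbing the copies so slightly that every halfspace subset of the grid is still realized. We get $O(L)$ classes.

For a halfspace $A$, let $\phi_A(x)$ be the fraction of the copies of $x$ that lie in classes split by $A$. Then $M\phi_A\le C_1L^{-1/D}$.

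Put $\tau=C_2\Lambda L^{-1/D}$ with $C_2$ large. Since $s\ge L$, Chernoff bounds show that the empirical distribution $\hat P$ of a fresh server satisfies
$$\hat P\phi_A\le2P\phi_A+\tau\quad\text{and}\quad P\phi_A\le2\hat P\phi_A+\tau\quad\text{for all }A,$$
except with probability $(2ns)^{-10}$.

If some $A$ has $\hat P\phi_A\ge7\tau$, the server announces it. We then replace $M$ by the normalization of $Me^{\phi_A}$ and repeat with a new server. Each such update lowers $\mathrm{KL}(P\|M)$ by at least $P\phi_A-2M\phi_A\ge\tau$. The divergence starts at no more than $\ln n$, so there are at most $L$ updates, and we abort if there are more. After $O(L\Lambda)$ bits we have a partition with $P\phi_A\le15\tau$ for every $A$.

Choose a representative grid point in each class. Let $T_Lf(x)$ be the average, over the copies of $x$, of the value of $f$ at the representative of the copy's class. Then $T_L\mathbf 1_Y$ takes values in $[0,1]$, and
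$$P|\mathbf 1_Y-T_L\mathbf 1_Y|\le30k\tau=O(k\Lambda L^{-1/D}).$$
A server can report $\hat P(T_L\mathbf 1_Y)$ for all $Y$ at once, with negligible rounding error, by sending its $O(L)$ fractional class counts. This takes $\tilde O(L)$ bits.

*Step 2: telescoping.* Build these partitions for $L=1,2,4,\dots,L^*$, where $L^*\le s$. With $T_{1/2}=0$,
$$\mathbf 1_Y=\sum_{L\le L^*}(T_L-T_{L/2})\mathbf 1_Y+(\mathbf 1_Y-T_{L^*}\mathbf 1_Y).$$
The term at level $L$ is bounded by 1 and has second moment $O(k\Lambda L^{-1/D})$. By Bernstein's inequality and a union bound, its mean is estimated to within $c\varepsilon/\Lambda$, for all $Y$, from
$$N_L=\Lambda^{C_3}s\big(\beta L^{-1/D}+\sqrt{\beta/s}\big)$$
fresh samples. So $\lceil N_L/s\rceil$ servers report at level $L$. Since $\sqrt{\beta/s}\le1+\beta L^{-1/D}$, all levels together cost $\tilde O(L^*+\beta(L^*)^{1-1/D})$ bits.

The leader estimates the remainder term directly from $N_{L^*}$ samples. Let $L_0=\max\{1,(4\Lambda^{2C_3}\beta)^D\}$.

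- If $L_0\le s/2$, take $L^*\in[L_0,2L_0]$. Then $N_{L^*}\le s$, so the leader uses its own samples. The total is $\tilde O(1+\beta^D)$, and in this case $\beta^D\le\beta s^{1-1/D}$.
- Otherwise, take $L^*\in(s/2,s]$ and publish $N_{L^*}$ samples. The total is $\tilde O(s+\beta s^{1-1/D})$, and in this case $s^{1/D}=\tilde O(1+\beta)$.

Both totals are within the required bound. ∎

### 3.2 Lower Bounds

**The Information in a Transcript.** All our lower bounds on the tradeoff come from the next lemma. Write $\Pi_P$ for the joint law of the transcript and the public randomness when the samples come from $P$.

**Lemma 3.** *For every ensemble, every $\ell\le s$, and every protocol with $m$ servers and at most $b$ bits,*
$$\mathbb E_u\,\mathrm{KL}(\Pi_Q\,\|\,\Pi_P)\le C\rho_{s,\ell}(u)\,(\Lambda b+\ell m).$$

The idea is to split the likelihood ratio of one server into a sub-Gaussian part, which is charged to the bits, and a part of small norm, which is charged to the server.

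*Proof.* By convexity we may fix all randomness of the protocol. By Carathéodory's theorem we may assume that $u$ takes at most $n^2+2$ values, without changing the kernel or the left side.

Let $\mathcal E$ be the Euclidean space of real functions of $u$, with norm $|g|^2=\mathbb E_ug^2$. Products in $\mathcal E$ are pointwise. Each $u(x)$ is a vector in $\mathcal E$. Write $\rho=\rho_{s,\ell}(u)$. For independent $X_1,\dots,X_s\sim Q$, define
$$Z_t=\prod_{r\le t}(1+u(X_r))\in\mathcal E.$$
Expectations without a subscript are over the samples.

*Step 1: splitting $u$.* Call $x$ *heavy* if $|u(x)|^2>2\rho$. Any $\ell$ diagonal entries of a Gram matrix sum to at most the sum of its top $\ell$ eigenvalues. So the probability that at least $\ell$ samples are heavy is at most $1/2$. Summing the heavy diagonal entries on the event that there are at most $\ell$ of them gives
$$\ell\rho\ge\tfrac s2\,\mathbb E\big[|u(X_1)|^2\,\mathbf 1\{X_1\text{ is heavy}\}\big].$$

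Let $u'(x)=0$ for heavy $x$. For other $x$, let $u'(x)$ be the component of $u(x)$ orthogonal to the top $\ell$ eigenvectors of $\mathbb E\,u(X_1)u(X_1)^\top$. Put $u''=u-u'$. By the last display and Claim 2(c),
$$|u'(x)|^2\le2\rho,\qquad\mathbb E\,u'(X_1)u'(X_1)^\top\preceq\frac\rho sI,\qquad s\,\mathbb E|u''(X_1)|^2\le3\ell\rho.\tag{5}$$

*Step 2: tails of the likelihood ratio.* Fix a value of $u$. Use $u-u^2\le\ln(1+u)\le u$, the inequality $e^y\le1+y+y^2$ for $y\le3/2$, and $Qu=0$. The two conditions in Definition 1 then give $Q(1+u)^{\pm\Lambda}\le1+2/s$. Hence $\mathbb EZ_t^{\pm\Lambda}\le e^2$, and
$$\mathbb E\big[Z_t^2\mathbf 1\{Z_t>2\}\big]\le4e^22^{-\Lambda}\le1/s.\tag{6}$$

Let $\psi(z)=\max\{0,-\ln(2z)\}$, which is convex. We have $\mathbb E\psi(Z_s)^2\le\mathbb E(2Z_s)^{-\Lambda}\le e^22^{-\Lambda}$. The event $Z_s<1/2$ requires two samples with $|u|>1/(4s)$, so it has probability at most $(16s^3\|u\|_Q^2)^2$. By Cauchy–Schwarz,
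$$\mathbb E\psi(Z_s)\le C\|u\|_Q^2.\tag{7}$$

*Step 3: splitting the likelihood ratio.* We have the martingale expansion $Z_s-1=\sum_tZ_{t-1}u(X_t)$. Let
$$\tilde Z_t=Z_t\mathbf 1\{Z_t\le2\},\qquad V_t=\tilde Z_{t-1}u'(X_t).$$
Multiplication by $\tilde Z_{t-1}$ has operator norm at most 2 on $\mathcal E$. So (5) gives $|V_t|^2\le8\rho$ and $\mathbb E_{t-1}V_tV_t^\top\preceq(4\rho/s)I$.

Let $I_t$ be the indicator of $\|\sum_{r<t}V_rV_r^\top\|\le C_1\Lambda\rho$. By Fact 2, we can choose $C_1$ so that $\Pr[I_t=0]\le1/s$. Define
$$\mathsf M=\sum_tI_t(V_t-\mathbb E_{t-1}V_t),\qquad\mathsf R=Z_s-1-\mathsf M.$$

For $g\in\mathcal E$, the increments $\xi_t$ of $\langle g,\mathsf M\rangle$ always satisfy $\sum_t(\xi_t^2+\mathbb E_{t-1}\xi_t^2)\le C\Lambda\rho|g|^2$. As in [6], the inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that
$$\mathbb E\exp\sum_t\big(\xi_t-\tfrac12\xi_t^2-\tfrac12\mathbb E_{t-1}\xi_t^2\big)\le1.$$
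Thus $\mathbb Ee^{\langle g,\mathsf M\rangle}\le e^{C\Lambda\rho|g|^2}$. For any event $A$, Jensen's inequality and an optimal choice of $g$ give
$$|\mathbb E[\mathsf M\mid A]|^2\le C\Lambda\rho\ln(1/\Pr[A]).\tag{8}$$

The remainder $\mathsf R$ is also a martingale. Its increments are the conditionally centered versions of
$$(Z_{t-1}-\tilde Z_{t-1})u(X_t)+\tilde Z_{t-1}u''(X_t)+(1-I_t)V_t.$$
By orthogonality, (5), (6) and Claim 2(b),
$$\mathbb E|\mathsf R|^2\le3\,(\operatorname{tr}G_u+12\ell\rho+8\rho)\le C\ell\rho.\tag{9}$$

*Step 4: the transcript.* Run the protocol on samples from $Q$, and let $A_1\times\dots\times A_m$ be the product set of the resulting transcript. The likelihood ratio of this transcript is $\prod_iL_i$, where $L_i\in\mathcal E$ is the conditional mean of server $i$'s copy of $Z_s$ given $A_i$. Since $\mathbb EL_i=1$,
$$\mathrm{KL}(\Pi_Q\|\Pi_P)=\sum_i\mathbb E[L_i-1-\ln L_i]\le\sum_i\mathbb E\big[(L_i-1)^2+\psi(L_i)\big].$$

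Now average over $u$. By Jensen's inequality and (7), each $\psi$ term contributes at most $C\rho$. By (8) and (9),
$$\mathbb E|L_i-1|^2\le C\Lambda\rho\,\mathbb E\ln\frac1{\Pr[A_i]}+C\ell\rho.$$
The expected logarithms sum to the entropy of the transcript, which is at most $b\ln2$. ∎

*Proof of Theorem 1, part 3.* Take an $\varepsilon$-spread ensemble in $\mathcal P_\eta$, and consider the event that the output is farther than $\varepsilon$ from $P$. If the samples come from $Q$, the output is independent of $P$, so this event has probability at least $1/4$. If they come from $P$, it has probability at most $\delta$.

By data processing, $\mathbb E_u\mathrm{KL}(\Pi_Q\|\Pi_P)\ge c\ln(1/\delta)$. Lemma 3 gives $b+\ell m\ge c\ln(1/\delta)/(\Lambda\rho)$. Take the supremum over ensembles. ∎

**A Polynomial Tradeoff.** We prove Corollary 1. Let $U$ be uniform on $[4s]$, and let $\phi$ equal $1$ on the first half and $-1$ on the second. For $j\le2s$, put
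$$P_j=\big(1+3\varepsilon(-1)^j\phi+s^{3/4}\varepsilon(\mathbf 1_{\{2j-1\}}-\mathbf 1_{\{2j\}})\big)U.$$
Distinct members have $h^2\ge c\sqrt s\,\varepsilon^2$, so Fact 1(a) gives the sample bound.

Each $P_j$ is within $\varepsilon$ of $(1+3\varepsilon(-1)^j\phi)U$, so it suffices to find the parity of $j$. For this, $O(1/(s\varepsilon^2))$ servers report their empirical means of $\phi$. This gives the communication bound.

For small $\varepsilon$, a uniformly random $j$ defines an $\varepsilon$-spread ensemble. Take $\ell=\lceil\sqrt s\rceil$, and apply Claim 2(b) to the first perturbation and Claim 2(d) to the second. This gives $\rho_{s,\ell}\le C\Lambda\sqrt s\,\varepsilon^2$. By the proof just given, $b+\sqrt s\,m=\tilde\Omega(1/(\sqrt s\,\varepsilon^2))$. So either $b=\tilde\Omega(1/(\sqrt s\,\varepsilon^2))$, or the participating servers hold $ms=\tilde\Omega(1/\varepsilon^2)$ samples. ∎

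**Multivariate Histograms.** We prove part 2 of Theorem 2.

Stopping a protocol after ten times its expected cost leaves success probability $4/5$. Histograms in the first coordinate give $2^{\Omega(k)}$ members of $\mathcal H_k^D$ at constant pairwise distance. Counting transcripts then gives the bound $\Omega(k)$. This also proves the theorem when $\varepsilon\ge c/\Lambda^2$, so assume that $\varepsilon$ is smaller.

Repeat the stopped protocol $O(\Lambda)$ times, and output a result that is within $2\varepsilon$ of a majority of the results. We obtain a protocol with at most $b$ bits, error $3\varepsilon$ and failure probability $n^{-3}$. It suffices to show that $b=\tilde\Omega(B)$.

*Step 1: random ridges.* Let $U$ be uniform on the grid, and fix a width $w\in[1/q,c/k]$. The step function
$$\chi=\sum_{r=0}^D(-1)^r\binom Dr\mathbf 1_{[r,r+1)}$$
is orthogonal to all polynomials of degree less than $D$. So is its autocorrelation $\Psi(t)=\int\chi(y)\chi(y+t)\,dy$.

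Choose a uniform unit vector $\theta$, a uniform sign, and an offset $o$ uniform in $[-R,R]$, where $R=\sqrt D+D+1$. Put $g(x)=\pm\chi((\theta\cdot x-o)/w)$. Then
$$\mathbb E\,g(x)g(y)=\frac w{2R}\,\mathbb E_\theta\Psi\big(\theta\cdot(x-y)/w\big).$$
A coordinate of $\theta$ has a smooth density on $[-1/2,1/2]$, which is zero when $D=1$. Expanding this density to order $D$ and using the vanishing moments gives
$$|\mathbb E\,g(x)g(y)|\le Cw\,(1+|x-y|/w)^{-D-1}.$$
Since $w\ge1/q$, the right side has average $O(w^{D+1})$ over $y$. By the Schur test, $\|G_g\|\le Cw^{D+1}$ on $L_2(U)$.

The support of $g$ has $U$-measure $O(w)$. So the centered ridge $f=g-Ug$ satisfies
$$\|f\|_\infty\le C,\qquad U|f|\le Cw,\qquad cw\le\mathbb Ef(x)^2\le Cw,\qquad\|G_f\|\le Cw^{D+1}.\tag{10}$$

*Step 2: the hard distribution.* Let $F$ be the sum of $\lfloor k/(D+2)\rfloor$ independent centered ridges $f_j$. Each ridge uses $D+2$ halfspaces. Put
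$$a=C_1\Lambda\varepsilon/(kw),\qquad P=(1+aF)U,$$
where $C_1$ is large. Recall that $\beta=k^2/(s\varepsilon^2)$. For a still larger $C_2$, we require
$$C_2\max\{\Lambda^2\varepsilon/k,\ \Lambda^4/\beta\}\le w\le c/k.\tag{11}$$
Our assumptions make this range nonempty, and every $w$ in it is at least $1/q$.

A grid point lies in a given slab with probability at most $1/k$. So, except with probability $n^{-3}$, no point lies in more than $\Lambda$ slabs. In that case $|F|\le C_3\Lambda$, and by (11) we have $|aF|\le1/2$ and $P\in\mathcal H_k^D$.

Run the protocol on $P$. Let $\hat F$ be $(\hat P/U-1)/a$, clipped to $[-C_3\Lambda,C_3\Lambda]$, where $\hat P$ is the output. Put $\hat F=0$ if $P$ is not a distribution.

Outside an event of probability $O(n^{-3})$, we have $\langle F-\hat F,F\rangle_U\le3C_3\Lambda\varepsilon/a=3C_3kw/C_1$. On that event, this inner product is at most $C(k+\Lambda)kw$. Since $\mathbb E\|F\|_U^2\ge ckw$, we conclude that $\mathbb E\langle\hat F,F\rangle_U\ge ckw$. Hence some $j$ has
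$$\mathbb E\langle\hat F,f_j\rangle_U\ge cw.\tag{12}$$

*Step 3: removing one ridge.* Condition on the other ridges, and assume that they cover no point more than $\Lambda$ times. Let $Q=(1+a(F-f_j))U$, which lies between $U/2$ and $2U$. Then $P=(1+u)Q$ with $u=af_jU/Q$.

By (10) and (11), $\|u\|_\infty\le Ca\le1/\Lambda$ and $\|u\|_Q^2\le Ca^2w\le1/(s\Lambda^2)$. So $(Q,u)$ is an ensemble. By (10) and Claim 2(d),
$$\rho_{s,1}(u)\le\bar\rho:=C\Lambda a^2w(1+sw^D).$$

If the protocol is run on $Q$, then $\hat F$ is independent of $f_j$, and $\langle\hat F,f_j\rangle_U$ has mean zero. This inner product is always at most $C\Lambda w$ in absolute value. Lemma 3, with $\ell=1$ and $m\le b$, and Pinsker's inequality give
$$\mathbb E\langle\hat F,f_j\rangle_U\le C\Lambda w\big(\sqrt{\Lambda\bar\rho\,b}+n^{-3}\big).$$
Here $s\le n^2$, so $\Lambda n^{-3}$ is negligible. Comparing with (12), we get
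$$b\ge\frac{c\,k^2w}{\Lambda^6\varepsilon^2(1+sw^D)}.$$

Choose the $w$ in (11) that is closest to $s^{-1/D}$.

- If $w$ is the upper endpoint, the bound is $\tilde\Omega(k/\varepsilon^2)$.
- Otherwise $w\ge s^{-1/D}$, and the bound is $\tilde\Omega(\beta w^{1-D})$. Since $\varepsilon/k=(\beta s)^{-1/2}\le\max\{1/\beta,s^{-1/D}\}$, we have $w=\tilde O(\max\{1/\beta,s^{-1/D}\})$. So the bound is $\tilde\Omega(\min\{\beta^D,\beta s^{1-1/D}\})$.

In both cases $b=\tilde\Omega(B)$. ∎

## 4 Conclusion and Open Problems

The top eigenvalues of a sampled kernel play the role in distributed density estimation that Hellinger distance plays in the centralized problem. They show that sample size and communication can conflict polynomially, and that oblique boundaries make multivariate histograms expensive to learn. Several questions remain.

1. At constant confidence, Theorem 1 leaves a factor $H$ for general families. Theorem 2 removes it for histograms by superposing independent ensembles. For which other families is the upper bound tight?

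2. The general protocol relies on the minimax theorem, and both protocols search over a net. We make no claim about their running time. Can the histogram rates be attained in time polynomial in $k$?

3. Our protocols are interactive. What replaces $\Gamma_{s,\ell}$ in the simultaneous model?
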